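# Perturbed Ornstein–Uhlenbeck stationary distributions: the negative mass of even and odd order expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add a bounded measurable drift of normalised size at most $b$ to a reversible, non-degenerate Ornstein–Uhlenbeck process, and truncate the expansion of the stationary distribution at order $n$. The resulting measure has mass one but need not be positive. We determine the worst-case size of its negative part for small $b$, over all drifts and all dimensions. For fixed odd $n$ it is $\exp(-(r_n^2+o(1))/(2b^2))$. For even $n$ it is doubly exponentially small, namely $\exp(-\exp((4+o(1))v_n/b^2))$, uniformly in $n$. The constants come from explicit polynomials, and $r_1=v_2=1$. For a small gradient drift every even-order truncation is a probability measure, whereas for a small constant force combined with a planar vortex none is. For bounded drifts of any size, we also prove sharp moment bounds on the stationary density and compare it with the exponential of its first correction.

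**Keywords:** invariant measure, perturbation expansion, positivity, Hermite polynomials, hypercontractivity.

## 1 Introduction

**The problem.** Let $W$ be a Brownian motion and consider in $\mathbb R^d$ the equations
$$dY_t=[-AY_t+\beta(Y_t)]\,dt+\Sigma\,dW_t,\qquad dX_t=-AX_t\,dt+\Sigma\,dW_t .$$
Throughout, $X$ is ergodic and time-reversible, $\Sigma\Sigma^\top$ is invertible, and $\beta$ is bounded and measurable. Gobet and She [GS16] expand the stationary distribution $\mu^Y$ around the Gaussian distribution $\mu^X$, and turn the first two orders into sampling algorithms. At order $n\ge1$ the approximation is
$$\mu^{Y,n}=S_n\,\mu^X,\qquad S_n=1+c_1+\dots+c_n,$$
where $c_k$ is homogeneous of degree $k$ in $\beta$. They note that their approximations may fail to be positive. We ask how much negative mass $\mu^{Y,n}$ can carry. This quantity limits how closely any sampler can reproduce $\mu^{Y,n}$.

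Let $\lambda$ be the smallest eigenvalue of $A$, and set
$$\|\beta\|:=\sqrt{2/\lambda}\,\sup_x\big|(\Sigma\Sigma^\top)^{-1/2}\beta(x)\big|,\qquad N_n:=\int S_n^-\,d\mu^X .$$
Let $\mathcal N_n(b)$ be the supremum of $N_n$ over all $d,A,\Sigma,\beta$ as above with $\|\beta\|\le b$. We find that its behaviour depends on the parity of $n$. For the two orders used in [GS16], Theorems 1 and 2 give, as $b\to0$,
$$\mathcal N_1(b)=\exp\Big(-\frac{1+o(1)}{2b^2}\Big),\qquad \mathcal N_2(b)=\exp\Big(-\exp\frac{4+o(1)}{b^2}\Big).$$
For small $b$, the negative mass at even orders is caused by irreversibility: it vanishes for gradient drifts (Theorem 3).

**Background results.** Convergence of $\sum c_k$ in $L^2(\mu^X)$ for small drifts is standard; see for instance [IOS17] for a kinetic analogue. It bounds $N_n$ only by a power of $b$. The best earlier bounds we know follow from [GS16, Propositions 8 and 9]. They read $N_n\le m_1\exp(-m_2/|\beta|_\infty^2)$ for $n=1,2$, require a smooth $\beta$ with small derivatives, and have model-dependent constants. We show that this form is correct for $n=1$ and misses one exponential for $n=2$. Our bounds cover all orders, involve neither derivatives of $\beta$ nor the dimension, and come with matching lower bounds.

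Loss of positivity is an old issue for Gram–Charlier and Edgeworth series [BD52]. A common remedy is to exponentiate the correction; see [Kap24] for short-time expansions. For stationary distributions this gives the McLennan ensemble [MN10], which we examine in Section 4.2. There we also raise the constant in an integrability theorem of Bogachev, Kosov and Shaposhnikov [BKS21] to its optimal value in our setting.

**Proof strategy.** We represent the corrections by Girsanov's formula and time reversal, an approach used in [MN10, CMW11]. The new observation is that an even truncation of the Girsanov density stays nonnegative along every path for a time of order $n/b^2$. We spend a small part of this time making the remainder small in $L^2$. During the rest, hypercontractivity raises the exponent $2$ to an exponentially large one, which produces the second exponential.

**Outline of the paper.** Section 2 studies truncated Hermite sums and the correction terms. Section 3 states and proves the main results. Section 4 discusses the sampling scheme of [GS16] and the exponential form of the first correction.

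**Notations and basic definitions.**

*Functions.* We write $\gamma=\mu^X$ and $g^\pm=\max(\pm g,0)$. The symbol $\|\cdot\|_p$ denotes the norm of $L^p(\gamma)$, or of $L^p(\mathbb P)$ for random variables, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\gamma)$. We set $\mathbb D=\{g\in L^2(\gamma):|\nabla g|\in L^2(\gamma)\}$ and $e_n(\theta)=\sum_{j\le n}\theta^j/j!$. The variable $Z$ is standard normal.

*Generic constants.* The letter $C$ denotes universal constants, which may change from line to line. In particular, they do not depend on $n$ or $d$.

## 2 Preliminary results

### 2.1 The Ornstein–Uhlenbeck process

Reversibility means that $A\Sigma\Sigma^\top$ is symmetric [GS16, Proposition 3]. Replacing $Y_t$ by $\sqrt{2\lambda}\,(\Sigma\Sigma^\top)^{-1/2}Y_{t/\lambda}$, and likewise $X_t$, does not change $N_n$. When $\|\beta\|\le b$, we may therefore assume in all proofs that
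$$A=A^\top\ge \mathrm{Id},\qquad \Sigma=\sqrt2\,\mathrm{Id},\qquad |\beta|\le b. \tag{2.1}$$
Let $(P_t)$ be the semigroup of $X$. The Poincaré, logarithmic Sobolev and Nelson inequalities [BGL14, Chapters 4 and 5] state that
$$\operatorname{Var}_\gamma g\le\|\nabla g\|_2^2,\qquad \operatorname{Ent}_\gamma g^2\le2\|\nabla g\|_2^2,\qquad \|P_tg\|_{1+e^{2t}}\le\|g\|_2. \tag{2.2}$$
For $p\ge2$ with conjugate exponent $p'$, we also have
$$\|\nabla P_s\varphi\|_{p'}\le\sqrt{\frac{p}{e^{2s}-1}}\;\|\varphi\|_{p'}. \tag{2.3}$$
Indeed, differentiating the Gaussian kernel in a unit direction multiplies it by a centred Gaussian variable of variance at most $\sup_{a\ge1}a/(e^{2as}-1)=1/(e^{2s}-1)$. Hölder's inequality and $\|Z\|_p\le\sqrt p$ then give (2.3).

### 2.2 Truncated Hermite sums

Define polynomials $H_j$ and $\pi_n$ by
$$e^{z\theta-qz^2/2}=\sum_{j\ge0}z^jH_j(\theta,q),\qquad \pi_n=H_0+\dots+H_n. \tag{2.4}$$
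Then $\pi_n(\cdot,0)=e_n$, $\partial_\theta H_j=H_{j-1}$, and
$$\partial_\theta\pi_n=\pi_{n-1},\qquad \mathbb E\,\pi_n(\theta+sZ,q)=\pi_n(\theta,q-s^2). \tag{2.5}$$
For $q\ge0$ and $j\le n$, the polynomial $j!H_j(\cdot,q)$ is monic. Its zeros are real, symmetric about $0$, and lie in $[-\rho,\rho]$, where $\rho:=2\sqrt{nq}$.

We shall use Freud's weighted Markov inequality in $L^1$ [Fre77]. There is a universal $F\ge1$ such that, for every polynomial $g$ of degree at most $n$, every $\theta\in\mathbb R$ and every $s>0$,
$$\mathbb E|g'(\theta+sZ)|\le\frac{F\sqrt n}{s}\,\mathbb E|g(\theta+sZ)|. \tag{2.6}$$

**Definition 1.** For odd $n$, let $-r_n$ be the unique real zero of the increasing function $e_n$. For even $n\ge2$, let
$$v_n:=\sup\{q\ge0:\ \pi_n(\theta,q)\ge0\text{ for all }\theta\in\mathbb R\}.$$

By (2.5) and continuity, the set above is a closed interval starting at $0$. We have $r_1=1$. Since $2\pi_2=(1+\theta)^2+1-q$, we also have $v_2=1$.

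**Lemma 1.** *Let $n\ge2$ be even.*

*(a) We have $n/100\le v_n\le F^2n$.*

*(b) If $s>0$, $0\le q\le v_n-s^2$ and $0\le k\le n$, then $|\pi_{n-k}(\theta,q)|\le(F\sqrt n/s)^k\,\pi_n(\theta,q)$ for all $\theta$.*

*(c) If $\varepsilon>0$ and $q=v_n+16F^2\varepsilon^2n$, there is $\theta_*\in\mathbb R$ such that*
$$\pi_n(\theta_*,q)<-\sum_{k=1}^n\varepsilon^k|\pi_{n-k}(\theta_*,q)|.$$

*(d) If $0\le q\le2F^2n$, then $|\pi_j(\theta,q)|\le C^n(1+|\theta|/n)^j$ for all $\theta$ and $j\le n$. Moreover, $\pi_n(\theta,q)\ge C^{-n}(1+|\theta|/n)^n$ for $|\theta|\ge Cn$.*

*Proof.* (a) Take $q=n/100$, so that $\rho=n/5$. For $\theta\ge\rho$, all the terms of $\pi_n$ are nonnegative. Pairing opposite zeros shows that $|H_n|\le\rho^n/n!$ on $[-\rho,\rho]$. Outside this interval, $H_n(u,q)\ge(|u|-\rho)^n/n!$. Since $\pi_n-\partial_\theta\pi_n=H_n$, for $\theta\le\rho$ we get
$$e^{-\theta}\pi_n(\theta,q)=\int_\theta^\infty e^{-u}H_n(u,q)\,du\ge e^{-\rho}-e^{\rho}\frac{\rho^n}{n!}.$$
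This is positive, because $e^{2\rho}\rho^n/n!\le(e^{7/5}/5)^n<1$.

Conversely, suppose that $q>0$ and $g=\pi_n(\cdot,q)\ge0$. By (2.5), $\mathbb Eg(\sqrt qZ)=\mathbb Eg'(\sqrt qZ)=1$. So (2.6) gives $1\le F\sqrt{n/q}$.

(b) Apply (2.6) $k$ times, starting from the nonnegative polynomial $\pi_n(\cdot,q+s^2)$, and use (2.5).

(c) Put $g=\pi_n(\cdot,q)$ and $s=4F\varepsilon\sqrt n$. If the claim fails, then $g^-\le\sum_{k\ge1}\varepsilon^k|g^{(k)}|$ everywhere. By (2.6), $\mathbb Eg^-(\theta+sZ)\le\frac13\mathbb E|g(\theta+sZ)|$. Hence, for every $\theta$,
$$\pi_n(\theta,v_n)=\mathbb Eg(\theta+sZ)\ge\tfrac13\mathbb E|g(\theta+sZ)|>0 .$$
A strictly positive polynomial remains positive when its non-leading coefficients are slightly perturbed. This contradicts the definition of $v_n$.

(d) Here $\rho\le3Fn$. The first bound follows from $|H_i|\le(|\theta|+\rho)^i/i!$ and $\sum n^i/i!=e^n$. If $|\theta|\ge2\rho+4n$ and $1\le j\le n$, then
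$$|H_{j-1}/H_j|=|\partial_\theta H_j/H_j|\le j/(|\theta|-\rho)\le1/4.$$
Thus $\pi_n\ge\frac23H_n\ge\frac23(|\theta|-\rho)^n/n!\ge\frac23\,2^{-n}(1+|\theta|/n)^n$. ∎

### 2.3 The correction terms

For $g\in L^2(\gamma)$, let $\mathcal Tg$ be the unique $u\in\mathbb D$ of mean zero such that
$$\langle\nabla u,\nabla\varphi\rangle=\langle g\beta,\nabla\varphi\rangle\qquad\text{for all }\varphi\in\mathbb D. \tag{2.7}$$
By the Poincaré inequality, $\|\mathcal Tg\|_2\le b\|g\|_2$. Every solution $u\in\mathbb D$ of (2.7) satisfies
$$\int\chi(u)|\nabla u|^2d\gamma\le b^2\int\chi(u)g^2d\gamma\qquad\text{for all Borel }\chi\ge0. \tag{2.8}$$
For bounded $\chi$, take $\varphi=\int_0^u\chi$ and apply the Cauchy–Schwarz inequality. The general case follows by monotone convergence.

We use the following classical facts; see [Shi87, BKRS15, BKS21]. For each real $z$, the equation with perturbation $z\beta$ is well posed in law and has a unique stationary distribution $f_z\gamma$. Its density lies in $\mathbb D$ and satisfies $f_z=1+z\mathcal Tf_z$. Consequently
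$$f_z=\sum_{k\ge0}z^kc_k\quad\text{for }|z|<1/b,\qquad c_k:=\mathcal T^k1,\qquad\|c_k\|_2\le b^k.$$
This series also defines $f_z$ for complex $|z|<1/b$. By uniqueness of Taylor coefficients, $c_1$ and $c_2$ are the terms called $c_1$ and $c_{21}+c_{22}$ in [GS16].

From now on $X$ is stationary, and
$$M_t=\frac1{\sqrt2}\int_0^t\beta(X_s)\cdot dW_s,\qquad Q_t=\frac12\int_0^t|\beta(X_s)|^2ds\le\frac{b^2t}2 .$$
Define $c_{k,t}$ by $c_{k,t}(X_t)=\mathbb E[H_k(M_t,Q_t)\mid X_t]$, and put $\Delta_{k,t}=c_k-c_{k,t}$.

**Lemma 2.** *For $t\ge0$, $k\ge0$ and $p\ge2$,*
$$c_k(X_t)=\sum_{j=0}^k\mathbb E\big[c_j(X_0)H_{k-j}(M_t,Q_t)\mid X_t\big], \tag{2.9}$$
$$\|\Delta_{k,t}\|_p\le(3b\sqrt p)^ke^{-t/2}. \tag{2.10}$$
*In particular, taking $t=0$, each $c_k$ belongs to $L^p(\gamma)$ for all finite $p$.*

*Proof.* Let $\varphi\in C_c^\infty$ and $k\ge1$. Use $P_s\varphi$ as a test function in (2.7) and integrate in $s$. This gives
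$$\langle c_k,\varphi\rangle=\langle c_k,P_t\varphi\rangle+\int_0^t\langle c_{k-1}\beta,\nabla P_s\varphi\rangle\,ds. \tag{2.11}$$
By Itô's formula, $dH_j(M,Q)=H_{j-1}(M,Q)\,dM$. Hence $\mathbb E[H_j(M_t,Q_t)^2\mid X_0]\le(b^2t/2)^j/j!$. The processes $V^k_t=\sum_{j\le k}c_j(X_0)H_{k-j}(M_t,Q_t)$ are therefore square integrable, and $dV^k=V^{k-1}dM$. Moreover,
$$\varphi(X_t)=P_t\varphi(X_0)+\sqrt2\int_0^t\nabla P_{t-s}\varphi(X_s)\cdot dW_s .$$
The Itô isometry gives
$$\mathbb E[V^k_t\varphi(X_t)]=\langle c_k,P_t\varphi\rangle+\int_0^t\mathbb E\big[V^{k-1}_s(\beta\cdot\nabla P_{t-s}\varphi)(X_s)\big]ds.$$
Comparison with (2.11) proves (2.9) by induction on $k$.

The same computation for $H_k(M,Q)$ gives $\langle c_{k,t},\varphi\rangle=\int_0^t\langle c_{k-1,t-s}\beta,\nabla P_s\varphi\rangle ds$. Set $c_{k,t}=0$ for all $t<0$ and $k\ge0$. Letting $t\to\infty$ in (2.11) and subtracting, we obtain
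$$\langle\Delta_{k,t},\varphi\rangle=\int_0^\infty\langle\Delta_{k-1,t-s}\beta,\nabla P_s\varphi\rangle\,ds\qquad(k\ge1,\ t\in\mathbb R).$$
We have $\Delta_{0,t}=\mathbf 1_{t<0}\le e^{-t/2}$. Now (2.10) follows for all real $t$ by induction and duality, using (2.3) and $\int_0^\infty e^{s/2}(e^{2s}-1)^{-1/2}ds<3$. ∎

Odd orders require a more precise moment bound. We obtain it by the differentiation argument of Aida and Stroock [AS94].

**Lemma 3.** *For $p\ge2$, we have $\|c_k\|_p^2\le b^{2k}e_k(p-2)$.*

*Proof.* For $k\ge1$, use (2.2), then (2.8) and Hölder's inequality:
$$\frac d{dp}\|c_k\|_p^2=\frac2{p^2}\|c_k\|_p^{2-p}\operatorname{Ent}_\gamma|c_k|^p\le\|c_k\|_p^{2-p}\int|c_k|^{p-2}|\nabla c_k|^2d\gamma\le b^2\|c_{k-1}\|_p^2 .$$
Integrate from $p=2$, where $\|c_k\|_2\le b^k$, and conclude by induction. ∎

## 3 Main results

For reference, here are the standing assumptions.

**(H-i)** The eigenvalues of $A$ have positive real parts.

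**(H-ii)** The matrix $A\Sigma\Sigma^\top$ is symmetric.

**(H-iii)** The matrix $\Sigma\Sigma^\top$ is invertible.

**(H-iv)** The drift $\beta$ is measurable and $\|\beta\|\le b$.

### 3.1 Strategy

Let $n$ be even and $T=2v_n/b^2$. Since $Q_T\le v_n$, we have $\pi_n(M_T,Q_T)\ge0$ on every path. So the finite-time expansion $\sum_{k\le n}c_{k,T}$ is a probability density. For small $b$, (2.10) shows that it differs from $S_n$ by $O(e^{-T/2})$ in $L^2$. This already gives one exponential.

To gain the second, we cut the path at a time $\tau\ll T$. The positive term absorbs the dependence of the remainder on the path after $\tau$. What is left depends only on the path up to $\tau$, so conditioning on $X_T$ smooths it by $P_{T-\tau}$.

For the lower bound we need a drift for which $Q_T$ is almost maximal while $M_T$ is almost determined by $X_T$. A constant force added to a vortex has this property far from the origin, in the direction where the two are aligned.

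### 3.2 Even and odd orders

**Theorem 1 (Even orders).** *There are universal constants $b_0\in(0,1)$ and $C$ such that, for every even $n\ge2$ and every $0<b\le b_0$,*
$$\exp\big(-C^ne^{4v_n/b^2}\big)\le\mathcal N_n(b)\le\exp\big(-b^{Cn}e^{4v_n/b^2}\big). \tag{3.1}$$
*The lower bound holds, for all even $n$ at once, in the smooth model*
$$d=2,\quad A=\mathrm{Id},\quad\Sigma=\sqrt2\,\mathrm{Id},\quad\beta=\frac b2\beta_0,\qquad\beta_0(x)=(0,1)+\frac{(-x_2,x_1)}{\sqrt{1+|x|^2}}. \tag{3.2}$$

Since $v_n\ge n/100$, it follows that, uniformly in even $n$,
$$\log\log\frac1{\mathcal N_n(b)}=\frac{4v_n}{b^2}\Big(1+O\big(b^2\log(1/b)\big)\Big).$$
In particular, for a fixed small drift the negative mass also decays doubly exponentially along even $n$.

**Theorem 2 (Odd orders).** *For each fixed odd $n$,*
$$\lim_{b\to0}b^2\log\mathcal N_n(b)=-r_n^2/2 .$$
*This rate is attained by a constant drift in dimension one.*

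**Theorem 3 (Gradient drifts).** *Assume (H-i)–(H-iv), and that $\beta=\Sigma\Sigma^\top\nabla U$ for a Lipschitz function $U$, as is always the case when $d=1$.*

*(i) We have $S_2\ge(1-b^2)/2$. Thus $\mu^{Y,2}$ is a probability measure if $b\le1$, and this threshold is sharp.*

*(ii) If $b<1/(40F)$, then $\mu^{Y,n}$ is a probability measure for every even $n$.*

### 3.3 Proof of Theorem 1

**Step 1) A positivity principle.** To a polynomial $G=\sum_{j\le m}a_jH_j$ we associate the function $G[c]:=\sum_{j\le m}a_jc_j$. For example, $\pi_n[c]=S_n$.

**Proposition 1.** *There is a universal $C_1>0$ with the following property. Let $b\le1$, let $m\ge2$ be even, and let $w>0$ and $B\ge1$. Suppose that, for all $\theta\in\mathbb R$, $q\in[0,w]$ and $1\le k\le m$,*
$$G(\theta,q)\ge(1+|\theta|/m)^m,\qquad|\partial_\theta^kG(\theta,q)|\le B(1+|\theta|/m)^{m-k}.$$
*Set $T=2w/b^2$ and $\tau=2\log B+4w+C_1m$. If $\tau\le T$, then*
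$$\int G[c]^-d\gamma\le\exp\big(-e^{2(T-\tau)}\big).$$

*Proof.* Put $M'=M_T-M_\tau$ and $Q'=Q_T-Q_\tau$. The variables $Q_T$, $Q_\tau$ and $Q'$ all lie in $[0,w]$. Applying (2.9) on the interval $[\tau,T]$ gives
$$G[c](X_T)=\sum_{k=0}^m\mathbb E\big[c_k(X_\tau)\,\partial_\theta^kG(M',Q')\mid X_T\big].$$
On the other hand, (2.4) implies
$$G(M_T,Q_T)=\sum_{k=0}^mH_k(M_\tau,Q_\tau)\,\partial_\theta^kG(M',Q').$$
Given $X_\tau$, the pair $(M_\tau,Q_\tau)$ is independent of $(M',Q',X_T)$. When conditioning the last identity on $X_T$, we may therefore replace $H_k(M_\tau,Q_\tau)$ by $c_{k,\tau}(X_\tau)$. Subtracting, we find
$$G[c](X_T)=\mathbb E\Big[G(M_T,Q_T)+\sum_{k=1}^m\Delta_{k,\tau}(X_\tau)\,\partial_\theta^kG(M',Q')\ \Big|\ X_T\Big]. \tag{3.3}$$

Let $u=1+|M_T|/m$ and $\alpha_k=2^{m+1}mB\,|\Delta_{k,\tau}(X_\tau)|$. We have
$$(1+|M'|/m)^{m-k}\le2^m\big(u^{m-k}+e^{|M_\tau|}\big),\qquad\alpha_ku^{m-k}\le u^m+\alpha_k^{m/k}.$$
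So the $k$-th term of the sum in (3.3) has modulus at most
$$\frac1{2m}\big(u^m+\alpha_k^{m/k}+\alpha_ke^{|M_\tau|}\big).$$
Since $G(M_T,Q_T)\ge u^m\ge1$, the integrand in (3.3) is at least $(1-R)/2$, where
$$R=\frac1m\sum_{k=1}^m\big(\alpha_k^{m/k}+\alpha_ke^{|M_\tau|}\big).$$

Apply (2.10) with $p=4m/k$ and use $(m/k)^k\le e^m$. If $C_1$ is large enough,
$$\|\alpha_k\|_{4m/k}\le C^mBe^{-\tau/2}\le\tfrac1{10}e^{-2w}.$$
Also $\|e^{|M_\tau|}\|_4\le2e^{2w}$, because $Q_\tau\le w$. Hence $\|R\|_2\le3/10<1/e$.

The variable $R$ depends only on the path up to time $\tau$. Define $h\ge0$ by $h(X_\tau)=\mathbb E[R\mid X_\tau]$. The Markov property and reversibility give $\mathbb E[R\mid X_T]=P_{T-\tau}h(X_T)$. Therefore $G[c]\ge(1-P_{T-\tau}h)/2$. With $p=1+e^{2(T-\tau)}$, Nelson's inequality yields
$$\int G[c]^-d\gamma\le\int(P_{T-\tau}h-1)^+d\gamma\le\|P_{T-\tau}h\|_p^p\le\|h\|_2^p\le e^{-p}.\qquad∎$$

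**Step 2) The upper bound.** Let $b<1/10$ and $w=v_n-b^2n>0$. Lemma 1(b) with $k=n$ and $s=b\sqrt n$ gives $\pi_n(\theta,q)\ge(b/F)^n$ for $0\le q\le w$. Use this for $|\theta|\le Cn$, and Lemma 1(d) for larger $|\theta|$. We get
$$\pi_n(\theta,q)\ge\delta\,(1+|\theta|/n)^n\quad\text{for }0\le q\le w,\qquad\delta=(b/C)^n\le1 .$$
By Lemma 1(d) again, $G=\pi_n/\delta$ satisfies the hypotheses of Proposition 1 with $m=n$ and $B=(C/b)^n$.

By Lemma 1(a), $\tau\le Cn\log(1/b)$, while
$$T=\frac{2v_n}{b^2}-2n\ge\frac n{50b^2}-2n.$$
So $\tau\le T$ once $b$ is below a universal constant. Finally $2(T-\tau)\ge4v_n/b^2-Cn\log(1/b)$, which gives the upper bound in (3.1).

**Step 3) The far field of the vortex.** Let $f^0_\zeta$ be the series of Section 2.3 for the drift $\beta_0$ in (3.2). Since $|\beta_0|\le2$, it is analytic in $|\zeta|<1/2$ for almost every $x$. For $T\ge1$, set
$$\mathcal B_T=[e^T,2e^T]\times[-e^{T/2},e^{T/2}].$$
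On $\mathcal B_T$, the Lebesgue density of $\gamma$ is at least $\exp(-3e^{2T})$.

**Lemma 4.** *For $T\ge1$, almost every $x\in\mathcal B_T$ and all complex $\zeta$ with $|\zeta|\le1/50$,*
$$\big|f^0_\zeta(x)\,e^{-\zeta x_2+\zeta^2T}\big|\le C.$$

*Proof.* In this proof, $M$ and $Q$ are built from $\beta_0$. Multiply (2.9) by $\zeta^k$ and sum over $k$. The series converges absolutely in $L^1$, and gives
$$f^0_\zeta(X_T)=\mathbb E\big[f^0_\zeta(X_0)\,e^{\zeta M_T-\zeta^2Q_T/2}\mid X_T\big].$$
Since $x\cdot\beta_0-\operatorname{div}\beta_0=x_2$, the Stratonovich form of $M_T$ is
$$M_T=\frac12\int_0^T\beta_0(X_t)\circ dX_t+\frac12\int_0^TX_{2,t}\,dt.$$
Reversing the path preserves its law and $Q_T$, and changes the sign of the Stratonovich integral. It thus turns $M_T$ into
$$-M_T+\int_0^TX_{2,t}\,dt=X_{2,0}-X_{2,T}+\widetilde M_T,\qquad\widetilde M_T=\frac1{\sqrt2}\int_0^T\big((0,2)-\beta_0(X_t)\big)\cdot dW_t .$$
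Write $\mathbb E_x$ for the expectation given $X_0=x$, and put $D=T-Q_T/2$. For almost every $x$, we obtain
$$f^0_\zeta(x)e^{-\zeta x_2+\zeta^2T}=\mathbb E_x\Big[f^0_\zeta(X_T)\exp\big(\zeta\widetilde M_T-\zeta X_{2,T}+\zeta^2D\big)\Big]. \tag{3.4}$$

Let $\omega(x)=1-x_1/\sqrt{1+|x|^2}\in(0,2)$ and $I=\int_0^T\omega(X_t)dt$. Direct computation gives
$$|(0,2)-\beta_0|^2\le2\omega,\qquad0\le4-|\beta_0|^2\le4\omega.$$
Hence $0\le D\le I$, and the quadratic variation of $\widetilde M$ on $[0,T]$ is at most $I$.

Fix $x\in\mathcal B_T$. Write $X_t=e^{-t}x+\xi_t$, where $\xi_t$ is centred Gaussian with covariance at most $\mathrm{Id}$. If $|\xi_t|\le e^{T-t}/2$, then $X_{1,t}\ge e^{T-t}/2$ and $\omega(X_t)\le(1+X_{2,t}^2)/(2X_{1,t}^2)$. Otherwise we use $\omega\le2$. In both cases,
$$\omega(X_t)\le4e^{-T}+(2+8|\xi_t|^2)e^{-2(T-t)}.$$
The weight $e^{-2(T-t)}dt$ has mass at most $1/2$, so Jensen's inequality gives
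$$\mathbb E_xe^{I/10}\le C\sup_t\mathbb Ee^{2|\xi_t|^2/5}\le C.$$
By the Cauchy–Schwarz inequality and the exponential martingale, $\mathbb E_xe^{a\widetilde M_T}\le(\mathbb E_xe^{2a^2I})^{1/2}\le C$ for real $a$ with $2a^2\le1/10$.

Under $\mathbb P_x$, the variable $X_T$ is Gaussian and its mean has norm at most $3$. Its density with respect to $\gamma$ at a point $y$ is at most $2e^{3|y|}$, so this density is bounded in $L^4(\gamma)$. Since $\|f^0_\zeta\|_2\le2$, we get $\mathbb E_x|f_\zeta^0(X_T)|^{3/2}\le C$.

Hölder's inequality with exponents $3/2,9,9,9$ now bounds (3.4) by $C$. The exceptional null set can be chosen common to a countable dense set of $\zeta$, and continuity extends the bound to all $|\zeta|\le1/50$. ∎

**Step 4) The lower bound.** In the model (3.2) we have $f_z=f^0_{bz/2}$. Let $T\ge1$, $q=b^2T/2$ and $\theta\in\mathbb R$. For $x\in\mathcal B_T$ with $|x_2-2\theta/b|\le1$, write
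$$f_z(x)\,e^{-z\theta+qz^2/2}=1+\sum_{k\ge1}\kappa_k(x)z^k .$$
By Lemma 4, for almost every such $x$ this function is bounded by $C$ on $|z|\le1/(25b)$. Cauchy's estimates give $|\kappa_k(x)|\le(C_0b)^k$ with a universal $C_0\ge1$. Comparing coefficients,
$$S_n(x)=\pi_n(\theta,q)+\sum_{k=1}^n\kappa_k(x)\,\pi_{n-k}(\theta,q). \tag{3.5}$$

Now choose $\varepsilon=2C_0b$, take $q$ and $\theta=\theta_*$ from Lemma 1(c), and set $T=2q/b^2\ge n/(50b^2)$. For small $b$ we have $q\le2F^2n$. Since $\pi_n(\theta_*,q)<0$, Lemma 1(d) gives $|\theta_*|\le Cn$. If $b$ is below a universal constant, the unit square
$$[e^T,e^T+1]\times[2\theta_*/b,\,2\theta_*/b+1]$$
therefore lies in $\mathcal B_T$. Almost everywhere on this square, (3.5) and $\pi_0=1$ give
$$S_n\le-\frac12\sum_{k=1}^n\varepsilon^k|\pi_{n-k}(\theta_*,q)|\le-\frac{\varepsilon^n}2\le-b^n.$$
Hence $N_n\ge b^n\exp(-3e^{2T})\ge\exp(-4e^{2T})$. As $2T=4v_n/b^2+256F^2C_0^2n$, this is the lower bound in (3.1). ∎

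### 3.4 Proof of Theorem 2

**Step 1) Reduction to one even correction.** Fix $0<r<r_n$ and set $\eta=e_n(-r)/2>0$. For even $m>n$, let
$$G=\pi_n-\eta+\eta\,m!\,r^{-m}H_m,\qquad\text{so that}\qquad G(\theta,0)=e_n(\theta)-\eta+\eta(\theta/r)^m.$$
The polynomial $G(\cdot,0)$ is positive on $[-r,\infty)$, where $e_n\ge2\eta$. It is positive on $(-r_n,-r]$, where $e_n>0$ and $(\theta/r)^m\ge1$. For all large $m$ it is also positive on $(-\infty,-r_n]$, since there $(\theta/r)^m\ge(r_n/r)^{m-n}|\theta/r|^n$.

Fix such an $m$. The leading coefficient of $G(\cdot,q)$ does not depend on $q$. So a positive multiple of $G$ satisfies the hypotheses of Proposition 1 for some $w$ and $B$ depending only on $(n,r,m)$. Thus $\int G[c]^-d\gamma$ is doubly exponentially small in $b^{-2}$, uniformly over all models.

With $g=m!\,c_m/r^m$, we have $S_n=G[c]-\eta(g-1)$. Hence, for every $p\ge2$,
$$N_n\le\int G[c]^-d\gamma+\eta\|g\|_p^p .$$

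**Step 2) The upper bound.** Choose $p=r^2/(e\,b^2(m!)^{1/m})$, which tends to infinity as $b\to0$. Lemma 3 gives $\|g\|_p^2\le e^{-m}(1+o(1))$. Therefore
$$\limsup_{b\to0}b^2\log\mathcal N_n(b)\le-\frac{r^2}2\cdot\frac m{e\,(m!)^{1/m}}.$$
Let $m\to\infty$ using Stirling's formula, and then let $r\uparrow r_n$.

**Step 3) The lower bound.** Take $d=1$, $A=1$, $\Sigma=\sqrt2$ and $\beta\equiv b$. Then $f_z(x)=e^{zbx-z^2b^2/2}$, so $S_n(x)=\pi_n(bx,b^2)$. Let $r>r_n$. On $[-r-1,-r]$, the polynomial $\pi_n(\cdot,b^2)$ converges uniformly to $e_n$, which is at most $e_n(-r)<0$ there. For small $b$,
$$N_n\ge\tfrac12|e_n(-r)|\ \mathbb P(-r-1\le bZ\le-r).$$
Thus $\liminf_{b\to0} b^2\log N_n\ge-r^2/2$. Let $r\downarrow r_n$. ∎

### 3.5 Proof of Theorem 3

In the coordinates (2.1) we may write $\beta=\nabla U$, where $U$ is $b$-Lipschitz and has mean zero. Then $f_z=e^{zU}/\Lambda(z)$ with $\Lambda(z)=\int e^{zU}d\gamma$.

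(i) Expanding to second order gives
$$2S_2=(1+U)^2+1-\operatorname{Var}_\gamma U\ge1-b^2 .$$
For the constant drift of Section 3.4, equality holds at $x=-1/b$.

(ii) Gaussian concentration gives $\Lambda(a)\le e^{a^2b^2/2}$ for real $a$. For complex $y$ we have $|e^y-1-y|\le2(\cosh|y|-1)$. Hence, on $|z|\le1/(2b)$,
$$|\Lambda(z)-1|\le2(e^{1/8}-1)<1/2 .$$
It follows that $1/\Lambda(z)=1+\sum_{k\ge1}a_kz^k$ with $|a_k|\le(2b)^k$. Lemma 1(b) with $q=0$ and $s^2=n/100$ gives
$$S_n=e_n(U)+\sum_{k=1}^na_ke_{n-k}(U)\ge e_n(U)\Big(1-\sum_{k\ge1}(20Fb)^k\Big).$$
This is positive when $b<1/(40F)$. ∎

## 4 Application to simulation and to the exponential form

### 4.1 The acceptance–rejection scheme

With total variation defined as a supremum over test functions bounded by $1$,
$$\min_{\nu\text{ probability}}|\mu^{Y,n}-\nu|_{TV}=2N_n .$$
The lower bound follows by testing against the sign of $S_n$. It is attained by $\nu=S_n^+\gamma/(1+N_n)$. Theorem 2 therefore shows that no first-order sampler can improve, in the worst case, on the form of the bound in [GS16, Proposition 8].

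At second order the situation is different. The algorithm of [GS16] writes $S_2(x)$ as the mean of a random weight, built from two exponential times $\tau_1,\tau_2$ of rate $\lambda_0$. It then discards the negative part of that weight.

For the constant drift of Section 3.4, we have $\lambda_0\in(0,1)$, and on the event $\{\tau_2<\tau_1<1\}$ the weight equals $1+bx\,e^{-(1-\lambda_0)\tau_1}/\lambda_0$. This is at most $-1$ when $x\le-2e/b$. The discarded mass is thus at least a constant times $\mathbb P(Z\le-2e/b)$, although $S_2>0$ for $b<1$.

So the single exponential at second order comes from the chosen randomisation. We do not construct here an implementable weight that reaches the rate of Theorem 1.

### 4.2 The exponential of the first correction

The mechanism of Theorem 1 also applies to the exact density $f=d\mu^Y/d\mu^X$, with no smallness condition. It shows that $f$ rarely falls far below the McLennan form $e^{c_1}$.

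**Theorem 4.** *Assume (H-i)–(H-iv), with any $b>0$.*

*(i) For $p\ge1$ and for $p\le0$, we have $\int f^pd\gamma\le e^{p(p-1)b^2/2}$. Equality holds for a constant drift of size $b$ in dimension one.*

*(ii) For every $t\ge0$,*
$$\gamma\Big(\log f<c_1-\frac{b^2t}4-7b-2b^2\Big)\le\exp(-e^{2t}).$$
*For $b\le1/25$, the factor $1/4$ cannot be decreased, whatever constant replaces $7b+2b^2$.*

By (i), $\exp(\alpha\log^2f)$ is $\gamma$-integrable for every $\alpha<1/(2b^2)$, and the constant drift shows that this range is optimal. For bounded drifts, [BKS21, Theorem 2.3] gives the range $\alpha<1/(4\pi^2b^2)$ for the upper tail. The proof of (i) combines an energy estimate, in the spirit of [Shi87, Hin98], with Herbst's argument.

*Proof.* (i) Let $g$ be $\log f$ truncated to $[-K,K]$. Since $f=1+\mathcal Tf$, we may apply (2.8) to $f$ with $\chi(u)=u^{p-2}\mathbf 1_{e^{-K}<u<e^K}$. This gives
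$$\int e^{pg}|\nabla g|^2d\gamma\le b^2\int e^{pg}d\gamma\qquad(p\in\mathbb R).$$
Let $\Psi(p)=p^{-1}\log\int e^{pg}d\gamma$, extended continuously at $0$. The logarithmic Sobolev inequality implies $\Psi'\le b^2/2$. For $p\ge1$ or $p\le0$, it follows that
$$p\Psi(p)\le p\Psi(1)+p(p-1)b^2/2.$$
As $K\to\infty$, $\Psi(1)\to0$, and Fatou's lemma gives the claim. Equality for $f=e^{bx-b^2/2}$ is a direct computation.

(ii) By (i), $\log f$ has moments of all orders, and $\gamma(\log f<-b^2/2-y)\le e^{-y^2/(2b^2)}$ for $y\ge0$. Thus $\psi=\log f-c_1$ satisfies $\|\psi^-\|_2\le b^2/2+(1+\sqrt2)b$.

Girsanov's theorem and stationarity give $f(X_t)=\mathbb E[f(X_0)e^{M_t-Q_t/2}\mid X_t]$. By (2.9), $c_1(X_t)=\mathbb E[c_1(X_0)+M_t\mid X_t]$. Jensen's inequality and reversibility then yield
$$\psi\ge P_t\psi-b^2t/4\ge-P_t(\psi^-)-b^2t/4 .$$
By the inequalities of Nelson and Markov,
$$\gamma\big(P_t(\psi^-)>e\|\psi^-\|_2\big)\le\exp(-e^{2t}).$$
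Since $e\|\psi^-\|_2\le7b+2b^2$, the bound follows.

For optimality, take the model (3.2), where $c_1=bx_2/2$. Lemma 4 with $\zeta=b/2$ gives $\psi\le C-b^2T/4$ almost everywhere on $\mathcal B_T$, and $\gamma(\mathcal B_T)\ge\exp(-3e^{2T})$. A bound with a smaller factor would therefore fail at $t=T+1$ for large $T$. ∎
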